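# The spectral bound for parallelohedron norms and its equality case

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallelohedron $\mathcal P\subseteq\mathbb R^n$ is the unit ball of a norm. Every centrally symmetric positive measure on its boundary yields a spectral bound for the associated unit-distance graph, and we study the best bound $\sigma(\mathcal P)$ over all such measures. This number is at most $2^n$. We prove that it equals $2^n$ if and only if $\mathcal P$ is a parallelepiped. For the regular hexagon, the optimal value is $25/7$, even when signed measures are allowed. For products of regular hexagons, it is exponentially smaller than $2^n$. For the Voronoï cell of the lattice $D_n$, it is $2^{n-1}$ up to an exponentially small relative error.

## Contents

1. Introduction
2. Spectral bounds and positive definite functions
3. The equality case for parallelohedra
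4. Spectral bounds for Voronoï cells of root lattices
5. Conclusion

## 1 Introduction

The spectral bound of [BDdOFV14] turns a measure on the unit sphere of a norm into an upper bound for the density of sets avoiding distance 1, and thereby into a lower bound for the measurable chromatic number. For the Euclidean norm, symmetry dictates the measure. For a polytope norm, there are infinitely many to choose from. In this article, we ask for which space-tiling polytopes some measure proves that the natural construction from the tiling is optimal.

The model case is the interval $[-1,1]$. Here the inequality $1+\cos\theta\ge0$ shows that a set avoiding distance 1 has density at most $1/2$. For the cube, the inequality

$$\prod_{k=1}^n(1+\cos\theta_k)\ge0 \tag{1.1}$$

gives $2^{-n}$. What matters is that the left hand side has constant term 1, has all other frequencies on the boundary of the cube, and takes the value $2^n$ at the origin.

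If the unit ball $\mathcal P$ tiles $\mathbb R^n$ with a lattice $\Lambda$, then the interior of $\frac12\mathcal P+\Lambda$ avoids distance 1 and has density $2^{-n}$. Bachoc and Robins conjectured that this is optimal. Bachoc, Bellitto, Moustrou and Pêcher [BBMP19] proved the conjecture in the plane and for the Voronoï cell of $A_n$. For the Voronoï cell of $D_n$, they bounded the density by $(\frac34 2^n+n-1)^{-1}$. Their arguments are combinatorial.

Hubert, Metzlaff, Moustrou and Riener [HMMR22, HMMR24] were the first to compute spectral bounds for such norms, using positive measures on rescaled weight lattices. They obtained $25/7$ for the regular hexagon, about $6.108$ for the rhombic dodecahedron and about $10.02$ for the icositetrachoron, in place of $4$, $8$ and $16$. Finer lattices brought no numerical improvement. They left open whether their supports were too small or the method itself falls short [HMMR22, Section 5]. Deciding this requires an upper bound that holds for all measures. We are not aware of an earlier one below $2^n$ for any parallelohedron.

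Let $\sigma(\mathcal P)$ be the best spectral bound over all positive measures, discrete or not. Our main result, Theorem 3.6, states that every parallelohedron satisfies

$$\sigma(\mathcal P)=2^n\quad\Longleftrightarrow\quad\mathcal P\text{ is a parallelepiped}. \tag{1.2}$$

Thus (1.1) has no analogue with positive coefficients for any other tile. This can be compared with the theorem of Petty [Pet71] that only parallelepipeds admit equilateral sets with $2^n$ points. Since $\sigma$ dominates the size of every equilateral set, (1.2) strengthens that statement within the class of parallelohedra.

We then measure the defect in two families. For the regular hexagon $\mathcal H$ and the Voronoï cell of $D_n$, we show

$$\sigma(\mathcal H^k)=\left(\tfrac{25}7\right)^k\qquad\text{and}\qquad 2^{n-1}\le\sigma(\operatorname{Vor}(D_n))\le2^{n-1}\left(1+7\left(\tfrac56\right)^{n-3}\right). \tag{1.3}$$

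In particular, the twelve-point measure found in [HMMR22] for the hexagon is optimal. None of the proofs relies on a computer.

## 2 Spectral bounds and positive definite functions

We first write the spectral bound as a linear program and recall weak duality. This material is standard, see [Lov79, dOFV10, BDdOFV14].

### 2.1 Admissible measures

Let $\mathcal P=-\mathcal P\subseteq\mathbb R^n$ be a convex body. Two points of $\mathbb R^n$ are adjacent in the graph $G(\mathbb R^n,\partial\mathcal P)$ if their difference lies in $\partial\mathcal P$. The **independence ratio** $\bar\alpha(\mathbb R^n,\partial\mathcal P)$ is the supremum of the upper densities of measurable independent sets. The **measurable chromatic number** is denoted by $\chi_m(\mathbb R^n,\partial\mathcal P)$.

For a finite centrally symmetric Borel measure $\nu$, we write

$$\widehat\nu(\theta):=\int\cos\langle\theta,x\rangle\,d\nu(x).$$

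Measures are positive unless they are called signed. If $\nu\ne0$ is supported on $\partial\mathcal P$, then [BDdOFV14, Section 3] gives

$$\chi_m(\mathbb R^n,\partial\mathcal P)\ \ge\ \frac1{\bar\alpha(\mathbb R^n,\partial\mathcal P)}\ \ge\ 1-\frac{\sup\widehat\nu}{\inf\widehat\nu}. \tag{2.1}$$

The supremum is the mass of $\nu$, and we can rescale so that the infimum is $-1$.

**Definition 2.1.** A finite centrally symmetric measure $\nu$ on $\partial\mathcal P$ is **admissible** if $1+\widehat\nu\ge0$ on $\mathbb R^n$. The **optimal spectral bound** is

$$\sigma(\mathcal P):=\sup\{1+\nu(\partial\mathcal P)\mid\nu\text{ admissible}\}.$$

This number is invariant under invertible linear maps.

**Example 2.2.** Let $A$ be a finite **equilateral set**, that is, $a-a'\in\partial\mathcal P$ for all distinct $a,a'\in A$. The measure $\nu=|A|^{-1}\sum_{a\ne a'}\delta_{a-a'}$ satisfies $1+\widehat\nu(\theta)=|A|^{-1}|\sum_a e^{\mathrm i\langle\theta,a\rangle}|^2$. Hence $\sigma(\mathcal P)\ge|A|$.

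### 2.2 Certificates

We call a function **positive definite** if it equals $\widehat\rho$ for a finite centrally symmetric measure $\rho$. This class is closed under sums, products and composition with linear maps. It contains the function $x\mapsto\operatorname{Vol}(S\cap(S+x))$ for every convex body $S$.

**Definition 2.3.** A **certificate** for $\mathcal P$ is a function $f=m+\widehat\rho$, with $m>0$ and $\widehat\rho$ positive definite, such that $f\le0$ on $\partial\mathcal P$. Its **value** is $f(0)/m$. It is **exact** if $f=0$ on $\partial\mathcal P$.

**Lemma 2.4.** *Let $f=m+\widehat\rho$ be a certificate for $\mathcal P$.*

1. *We have $\sigma(\mathcal P)\le f(0)/m$. If $\nu$ is admissible and $1+\nu(\partial\mathcal P)=f(0)/m$, then $1+\widehat\nu=0$ holds $\rho$-almost everywhere.*
2. *If $f$ is exact, then $1+\sup\widehat\nu\le f(0)/m$ for every centrally symmetric signed measure $\nu$ on $\partial\mathcal P$ with $1+\widehat\nu\ge0$.*

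*Proof.* By Fubini's theorem and the symmetry of $\rho$, every $\theta_0\in\mathbb R^n$ satisfies

$$f(0)+\int f(x)\cos\langle\theta_0,x\rangle\,d\nu(x)=m\,(1+\widehat\nu(\theta_0))+\int(1+\widehat\nu(\theta_0+\theta))\,d\rho(\theta).$$

The integrand on the right is nonnegative. For 1., take $\theta_0=0$, so that the integral on the left is nonpositive. For 2., that integral vanishes for every $\theta_0$. $\square$

## 3 The equality case for parallelohedra

The goal of this section is to prove (1.2). An admissible measure of mass $2^n-1$ produces a fractional tiling of space by $\frac12\mathcal P$. Near a ridge where three tiles meet, this fractional tiling is rigid enough to determine a part of the measure, and that part contradicts admissibility.

### 3.1 Belts

A **parallelohedron** is a convex body that tiles $\mathbb R^n$ by translations. A **ridge** of a polytope is a face of dimension $n-2$. We say that a face is **parallel** to a subspace if its direction space contains that subspace. The **belt** of a ridge is the set of facets parallel to its direction space.

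**Theorem 3.1.** [Ven54, McM80] *A parallelohedron $\mathcal P$ is a centrally symmetric polytope with centrally symmetric facets, and each belt has four or six facets. If $\mathcal P=-\mathcal P$ and $v_F$ is the center of the facet $F$, then the vectors $2v_F$ generate a lattice $\Lambda$ and $\mathcal P+\Lambda$ is a tiling.*

From now on, $\mathcal P=-\mathcal P$ is a parallelohedron and $\Lambda$ is this lattice. The union $\mathcal P\cup(\mathcal P+2v_F)$ is a neighborhood of every point in the relative interior of $F$, so no third tile contains such a point. Therefore

$$(y+\Lambda)\cap\mathcal P=\begin{cases}\{y\},&\text{if }y\in\operatorname{int}\mathcal P,\\ \{y,\,y-2v_F\},&\text{if }y\in\operatorname{relint}F.\end{cases} \tag{3.1}$$

Let $L$ be the direction space of a ridge whose belt has $2r$ facets, and let $\operatorname{pr}:\mathbb R^n\to\mathbb R^n/L$ be the projection. Then $\operatorname{pr}(\mathcal P)$ is a $2r$-gon. The proper faces of $\mathcal P$ parallel to $L$ are the preimages of its vertices and edges. We label them cyclically as ridges $R_i$ and facets $F_i\supseteq R_i\cup R_{i+1}$, with indices modulo $2r$, and write $v_i$ for the center of $F_i$. The symmetries of $F_i$ and $\mathcal P$ give

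$$R_{i+1}=2v_i-R_i,\qquad R_{i+r}=-R_i,\qquad v_{i+r}=-v_i. \tag{3.2}$$

We include a proof of the following familiar fact.

**Lemma 3.2.** *If every belt of $\mathcal P$ has four facets, then $\mathcal P$ is a parallelepiped.*

*Proof.* For $r=2$, Equation (3.2) gives $R_{i+2}=R_{i+1}-2v_i$. So $F_{i+1}$ and $F_{i-1}=-F_{i+1}$ are parallel to $v_i$. Hence, for any facet $F$, all facets that share a ridge with $F$ are parallel to $v_F$, and $\mathcal P\subseteq F+\mathbb Rv_F$. Moreover, $\mathcal P$ lies between the hyperplanes of $F$ and $-F=F-2v_F$. It is therefore the prism $F+[-2,0]\,v_F$, and every facet other than $\pm F$ is parallel to $v_F$.

Choose one facet $F$ from each opposite pair, with normal vector $u_F$. Then $\langle u_{F'},v_F\rangle\ne0$ exactly when $F'=F$. The normals are thus linearly independent, and $\mathcal P$ is a parallelepiped. $\square$

### 3.2 From optimal measures to weak tilings

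Set $T:=\frac12\mathcal P$. The periodization below is the one used for the Turán problem on tiles in [AB02, KR03].

**Proposition 3.3.** *We have $\sigma(\mathcal P)\le2^n$. If equality holds, then there is an admissible $\nu$ such that the locally finite measure $\mu:=\sum_{\lambda\in\Lambda}\delta_\lambda*(\delta_0+\nu)$ satisfies*

$$\int\mathbf 1_T(x-y)\,d\mu(y)=1\quad\text{for almost all }x\in\mathbb R^n. \tag{3.3}$$

*Proof.* The function $g(x):=\operatorname{Vol}(T\cap(T+x))$ vanishes outside $\operatorname{int}\mathcal P$. Hence $f(x):=\sum_{\lambda\in\Lambda}g(x+\lambda)$ vanishes on $\partial\mathcal P$, and $f(0)=\operatorname{Vol}(T)$. Its Fourier coefficients are

$$\widehat{\mathbf 1_T}(\theta)^2/\operatorname{Vol}(\mathcal P),\qquad\theta\in2\pi\Lambda^*.$$

They are nonnegative, and summable by Parseval's identity. So $f$ is an exact certificate with $m=\operatorname{Vol}(T)^2/\operatorname{Vol}(\mathcal P)$ and value $2^n$.

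The admissible measures therefore have bounded mass and form a weak-$*$ compact set. If $\sigma(\mathcal P)=2^n$, then one of them has mass $2^n-1$. By Lemma 2.4, it satisfies $(1+\widehat\nu(\theta))\,\widehat{\mathbf 1_T}(\theta)=0$ for all nonzero $\theta\in2\pi\Lambda^*$. The left hand side of (3.3) is $\Lambda$-periodic, with Fourier coefficients $(1+\widehat\nu(\theta))\,\widehat{\mathbf 1_T}(\theta)/\operatorname{Vol}(\mathcal P)$. These equal 1 at $\theta=0$ and vanish elsewhere. $\square$

In the language of Lev and Matolcsi [LM22], the measure $\mu-\delta_0$ is a weak tiling of the complement of $T$. They study weak tilings around a belt in order to show that it has four or six facets. Here the belt is given, and we look at it to obtain information about the measure.

### 3.3 Weak tilings near a ridge

Assume that $\mathcal P$ has a belt with six facets, labelled as above. Applying the first identity of (3.2) three times and comparing with $R_4=-R_1$ gives

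$$v_2=v_1+v_3. \tag{3.4}$$

The sets $S_i:=\frac12R_i$ are ridges of $T$, and (3.2) implies $S_{i+4}=S_i-v_i$. For $w\in L$, define

$$k(w):=\frac{\operatorname{Vol}_{n-2}(S_i\cap(S_i+w))}{\operatorname{Vol}_{n-2}(S_i)}.$$

For $n=2$, this means $L=\{0\}$ and $k(0)=1$. The function $k$ is even and positive definite on $L$. It does not depend on $i$, because every $S_i$ is a translate of $S_1$ or of $-S_1$.

**Lemma 3.4.** *If $k(w)>0$, then $w\in\operatorname{int}\mathcal P$ and $v_i+w\in\operatorname{relint}F_i$ for all $i$.*

*Proof.* Write $w=(p-p')/2$ with $p,p'\in\operatorname{relint}R_i$. Then $w$ is the midpoint of $p$ and $-p'$. A face containing $w$ thus contains $R_i$ and $-R_i$, hence also $0$, and equals $\mathcal P$. Likewise, $v_i+w$ is the midpoint of $p$ and $2v_i-p'\in\operatorname{relint}R_{i+1}$. The smallest face containing it contains $R_i\cup R_{i+1}$, and so equals $F_i$. $\square$

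**Proposition 3.5.** *Let $\nu$ and $\mu$ be as in Proposition 3.3. Then, for all $i$,*

$$\int_{v_i+L}k(y-v_i)\,d\nu(y)=\frac12.$$

*Proof.* After relabelling, we may assume $i=0$.

*Step 1: a generic point of the ridge.* Let $G$ be a face of $T$ that is not parallel to $L$. For every $y$, the set $\{p\in S_0\mid p-y\in G\}$ has $(n-2)$-dimensional volume zero. By Tonelli's theorem, almost every $p\in S_0$ lies in $\operatorname{relint}S_0$ and satisfies $\mu(p-G)=0$ for all such $G$. Fix such a point $p$.

*Step 2: tangent cones.* Let $C(y)$ be the tangent cone of $T$ at $p-y$, with $C(y):=\emptyset$ if $p-y\notin T$. Since $T$ is a polytope, $\mathbf 1_T(p-y+z/N)\to\mathbf 1_{C(y)}(z)$ as $N\to\infty$, for all $y$ and $z$. For almost every $z$, Equation (3.3) holds at all the points $p+z/N$ with $N\ge1$ an integer. Dominated convergence gives

$$\int\mathbf 1_{C(y)}(z)\,d\mu(y)=1\quad\text{for almost all }z. \tag{3.5}$$

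*Step 3: six sectors.* The edge vectors $t_j:=\operatorname{pr}(S_{j+1})-\operatorname{pr}(S_j)$ of the hexagon $\operatorname{pr}(T)$ satisfy $t_{j+3}=-t_j$. They divide $\mathbb R^n$ into the six sectors $\Gamma_j:=\operatorname{pr}^{-1}(\operatorname{cone}(t_j,t_{j+1}))$. By Step 1, for $\mu$-almost every $y$, the cone $C(y)$ is empty, or is $\mathbb R^n$, or is one of

$$\Gamma_j\cup\Gamma_{j+1}\quad(\text{if }p-y\in S_j),\qquad\Gamma_j\cup\Gamma_{j+1}\cup\Gamma_{j+2}\quad(\text{if }p-y\in\operatorname{relint}\tfrac12F_j).$$

Let $\gamma_j$ and $\eta_j$ be the $\mu$-masses of these two cases. The point $y=0$ has mass at least 1 and its cone is $\Gamma_0\cup\Gamma_1$. By (3.5), no other cone of positive mass contains $\Gamma_0$ or $\Gamma_1$. Evaluating (3.5) on $\Gamma_2$, $\Gamma_3$ and $\Gamma_5$ therefore yields

$$\gamma_2+\eta_2=1,\qquad\gamma_2+\gamma_3+\eta_2+\eta_3=1,\qquad\gamma_4+\eta_3=1.$$

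All masses are nonnegative, so $\eta_3=0$ and $\gamma_4=1$. As $S_4=S_0-v_0$, this reads

$$\mu\left(\{y\in v_0+L\mid p\in S_0+(y-v_0)\}\right)=1.$$

*Step 4: back to $\nu$.* Averaging over $p\in S_0$ gives $\int_{v_0+L}k(y-v_0)\,d\mu(y)=1$. By Lemma 3.4 and (3.1), this is the same as

$$\int_{v_0+L}k(y-v_0)\,d\nu(y)+\int_{-v_0+L}k(y+v_0)\,d\nu(y)=1.$$

The two integrals agree because $\nu$ and $k$ are even. $\square$

**Theorem 3.6.** *Let $\mathcal P=-\mathcal P\subseteq\mathbb R^n$ be a parallelohedron. Then $\sigma(\mathcal P)\le2^n$, with equality if and only if $\mathcal P$ is a parallelepiped.*

*Proof.* The inequality is Proposition 3.3. For $[-1,1]^n$, equality follows from Example 2.2 with $A=\{0,1\}^n$.

Assume that $\sigma(\mathcal P)=2^n$ and that $\mathcal P$ is not a parallelepiped. By Lemma 3.2, there is a belt with six facets. Let $\nu$ be as in Proposition 3.3. Every $x\in\mathbb R^n$ is uniquely of the form $x=av_1+bv_3+w$ with $a,b\in\mathbb R$ and $w\in L$. For $N\in\mathbb N$, the function

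$$h_N(x):=\cos\left(\tfrac{2\pi}3(a+b)\right)\,\big(\cos(\pi a)\cos(\pi b)\big)^{2N}\,k(w)$$

is positive definite with $h_N(0)=1$. Writing $h_N=\widehat{\rho_N}$, we obtain

$$1+\int h_N\,d\nu=\int(1+\widehat\nu)\,d\rho_N\ge0. \tag{3.6}$$

As $N\to\infty$, we have $h_N(x)\to0$ unless $a,b\in\mathbb Z$ and $k(w)>0$. In the latter case, (3.4) shows that $x$ is congruent modulo $\Lambda$ to one of $w$, $v_1+w$, $v_2+w$, $v_3+w$. If in addition $x\in\partial\mathcal P$, then Lemma 3.4 and (3.1) force $x=\pm v_i+w$ with $1\le i\le3$. At these points, $h_N(x)=-\frac12k(w)$. By dominated convergence and Proposition 3.5, the left hand side of (3.6) tends to

$$1-6\cdot\tfrac12\cdot\tfrac12=-\tfrac12,$$

which is a contradiction. $\square$

**Corollary 3.7.** *If $\mathcal P$ is a centrally symmetric hexagon, or the Voronoï cell of $A_n$ with $n\ge2$, then $\sigma(\mathcal P)<1/\bar\alpha(\mathbb R^n,\partial\mathcal P)$.*

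*Proof.* In these cases, $\bar\alpha(\mathbb R^n,\partial\mathcal P)=2^{-n}$ by [BBMP19, Theorems 1 and 4]. $\square$

**Remark 3.8.** Theorem 3.6 concerns $\sigma(\mathcal P)$ as a real number, which is what matters for densities. A bound for a chromatic number may be rounded up, and for the regular hexagon $\lceil25/7\rceil=4$ is the correct value.

## 4 Spectral bounds for Voronoï cells of root lattices

The previous proof gives no estimate for $2^n-\sigma(\mathcal P)$. We now construct explicit certificates for some polytopes with crystallographic symmetry.

### 4.1 Example: The hexagon in $\mathbb R^2$

We work in $\mathbb R^3/\langle[1,1,1]^t\rangle$, so that frequencies are vectors $\theta\in\mathbb R^3$ with $\theta_1+\theta_2+\theta_3=0$. Twice the Voronoï cell of $A_2$ is the regular hexagon

$$\mathcal H:=\{x\mid\max_ix_i-\min_ix_i\le2\}.$$

Under the group $\mathfrak S_3\times\{\pm1\}$, each point of $\partial\mathcal H$ is equivalent to some $x(s):=[1,-1,s]^t$ with $0\le s\le1$. The generalized cosine

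$$\mathfrak c_\theta(x):=\frac16\sum_{A\in\mathfrak S_3}\cos\langle A\theta,x\rangle$$

is positive definite and invariant under this group. It satisfies

$$3\,\mathfrak c_\theta(x(s))=\cos(\theta_2-\theta_3)\cos(s\theta_1)+\cos(\theta_1-\theta_3)\cos(s\theta_2)+\cos(\theta_1-\theta_2)\cos(s\theta_3). \tag{4.1}$$

The measure from [HMMR22, Lemma 4.10], suitably scaled, has mass $1/7$ at each vertex and $2/7$ at each midpoint of an edge. Its total mass is $18/7$, and it is admissible because

$$1+\frac27\sum_i\cos(2\theta_i)+\frac47\sum_{i<j}\cos(\theta_i-\theta_j)=\frac47\left(\cos\theta_1+\cos\theta_2+\cos\theta_3-\frac12\right)^2. \tag{4.2}$$

By Lemma 2.4, the nonzero frequencies of a matching certificate must be zeros of (4.2). We use two periodic families of zeros, with weights that make (4.1) sum to a polynomial in $s$. The series involved are classical from the theory of exponential splines [Sch73].

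**Lemma 4.1.** *Let $\beta\in\mathbb R\setminus2\pi\mathbb Z$ and $Z_j(s):=\sum_{b\in\beta+2\pi\mathbb Z}b^{-j}e^{\mathrm isb}$ for $j\ge2$. Then $Z_{j+1}'=\mathrm iZ_j$ and $Z_j(1)=e^{\mathrm i\beta}Z_j(0)$. For $0\le s\le1$,*

$$Z_2(s)=\frac{1-s+se^{\mathrm i\beta}}{2-2\cos\beta}.$$

*Proof.* The first two identities hold termwise. The function $(1-s+se^{\mathrm i\beta})e^{-\mathrm is\beta}$ takes the value 1 at both ends of $[0,1]$. Integration by parts gives its Fourier coefficients

$$\int_0^1(1-s+se^{\mathrm i\beta})e^{-\mathrm isb}\,ds=\frac{2-2\cos\beta}{b^2},\qquad b\in\beta+2\pi\mathbb Z.$$

They are summable, and the formula follows. $\square$

Let $\mathcal A:=\arccos(-1/4)+2\pi\mathbb Z$ and $\mathcal B:=\pi/3+2\pi\mathbb Z$. For $a\in\mathcal A$ and $b\in\mathcal B$, set

$$p_a:=\frac{a^{-4}}{\sum_{a'\in\mathcal A}a'^{-4}},\qquad q_b:=\frac1{b^2},\qquad r_b:=\frac2{7b^2}\left(1+\frac5{\sqrt3\,b}\right).$$

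**Lemma 4.2.** *The sequences $p$, $q$ and $r$ are probability distributions. For $0\le s\le1$,*

$$U(s):=\sum_{a\in\mathcal A}p_a\cos(sa)=1-\frac{15}7s^2+\frac{25}{28}s^3,$$

$$V(s):=\sum_{b,b'\in\mathcal B}q_b\,r_{b'}\operatorname{Re}\left((1-e^{\mathrm isb})(1-e^{\mathrm isb'})\right)=-\frac67s^2+\frac5{14}s^3.$$

*Proof.* By Lemma 4.1 with $\cos\beta=-1/4$, the function $U''$ is a multiple of $1-\frac54s$. The conditions $U(0)=1$, $U'(0)=0$ and $U(1)=-1/4$ then determine $U$.

Now take $\beta=\pi/3$ and put $\zeta:=1-e^{\mathrm i\beta}=e^{-\mathrm i\pi/3}$. Lemma 4.1 gives

$$Z_2(s)=1-\zeta s,\qquad Z_3(s)=\frac{\sqrt3}2+\mathrm i\left(s-\frac{\zeta s^2}2\right),$$

where $Z_3(0)$ is obtained from $Z_3(1)=e^{\mathrm i\beta}Z_3(0)$. Hence

$$\sum_bq_be^{\mathrm isb}=1-\zeta s,\qquad\sum_br_be^{\mathrm isb}=1-\frac27\zeta s+\frac{10\,\mathrm i}{7\sqrt3}\left(s-\frac{\zeta s^2}2\right).$$

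At $s=0$, we see that $q$ and $r$ have sum 1. Negative elements of $\mathcal B$ satisfy $|b|\ge5\pi/3>5/\sqrt3$, so all $r_b$ are positive. Finally, $\operatorname{Re}\zeta^2=-\frac12$ and $\operatorname{Re}(\mathrm i\zeta)=\operatorname{Re}(\mathrm i\zeta^2)=\frac{\sqrt3}2$. Thus

$$V(s)=\operatorname{Re}\left(\frac27\zeta^2s^2-\frac{10\,\mathrm i}{7\sqrt3}\left(\zeta s^2-\frac{\zeta^2s^3}2\right)\right)=-\frac17s^2-\frac57s^2+\frac5{14}s^3.\qquad\square$$

**Theorem 4.3.** *The regular hexagon has an exact certificate of value $25/7$, and $\sigma(\mathcal H)=25/7$.*

*Proof.* Define

$$f:=7+8\sum_{a\in\mathcal A}p_a\,\mathfrak c_{(0,a,-a)}+10\sum_{b,b'\in\mathcal B}q_b\,r_{b'}\,\mathfrak c_{(b,\,b',\,-b-b')}.$$

Then $f-7$ is positive definite and $f(0)=25$. By (4.1),

$$3\,\mathfrak c_{(0,a,-a)}(x(s))=-\tfrac78-\tfrac12\cos(sa),$$

$$3\,\mathfrak c_{(b,b',-b-b')}(x(s))=\cos(s(b+b'))-\cos(sb)-\cos(sb')=\operatorname{Re}\left((1-e^{\mathrm isb})(1-e^{\mathrm isb'})\right)-1.$$

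With Lemma 4.2, we obtain

$$3f(x(s))=21-7-4U(s)+10V(s)-10=4\,(1-U(s))+10\,V(s)=0.$$

So $f$ vanishes on $\partial\mathcal H$. Lemma 2.4 gives $\sigma(\mathcal H)\le25/7$, and (4.2) gives the reverse inequality. $\square$

**Remark 4.4.** By Lemma 2.4, signed measures do not improve the right hand side of (2.1) for $\mathcal H$. In the notation of [HMMR22, Section 4.3] for $A_2$, the theorem shows that $1-1/F(\ell)\le25/7$ at every level $\ell$. Equality holds at every even level, since these contain the measure of (4.2). This proves the stabilization observed in [HMMR22, Table 2].

### 4.2 Example: Products of hexagons

Because the certificate is exact, it passes to products.

**Corollary 4.5.** *For integers $k,l\ge0$, not both zero, we have*

$$\sigma(\mathcal H^k\times[-1,1]^l)=(25/7)^k\,2^l.$$

*Signed measures do not improve the right hand side of (2.1) beyond this value.*

*Proof.* The interval has the exact certificate $1+\cos(\pi x)$ of value 2 and the admissible measure $\frac12(\delta_1+\delta_{-1})$. A boundary point of a product has at least one component on the boundary of its factor. Hence a tensor product of exact certificates is an exact certificate, and the values multiply. Conversely, if the $\nu_j$ are admissible for the factors, then $\bigotimes_j(\delta_0+\nu_j)-\delta_0$ is admissible for the product. $\square$

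In dimension $n=2k$, the optimal bound for $\mathcal H^k$ is therefore $(1.8898\ldots)^n$.

### 4.3 Example: The Voronoï cell of $D_n$

For $n\ge3$, twice the Voronoï cell of $D_n$ is

$$\mathcal P_n:=\{x\in\mathbb R^n\mid|x_i|+|x_j|\le2\text{ for all }i\ne j\}.$$

We use the variables $z_k:=\cos(\pi x_k/2)$. After permutations and sign changes, a point of $\partial\mathcal P_n$ satisfies $x_1\ge\dots\ge x_n\ge0$ and $x_1+x_2=2$. This means

$$z_1=-\tau,\qquad z_2=\tau,\qquad z_3,\dots,z_n\in[\tau,1]\qquad\text{for some }\tau\in[0,1]. \tag{4.3}$$

The certificate is built from the four polynomials

$$a(z):=2z+2z^2+2z^3,\quad b(z):=1+2z+2z^3,\quad c(z):=1+4z^2,\quad d(z):=6z.$$

They satisfy

$$b-c=2z(1-z)^2,\qquad5z-c=(1-z)(4z-1),\qquad5z-b=(1-z)(2z^2+2z-1). \tag{4.4}$$

For $u\in\{a,b,c,d\}$ and an index set $I$, write $\Pi_u(I):=\prod_{k\in I}u(z_k)$.

**Lemma 4.6.** *Let $\tau\in[0,1]$ and $z_k\in[\tau,1]$ for $k\in I$. Let $(\beta,\gamma)$ be one of the pairs*

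$$\left(2,\ 2+8\tau^2\right),\qquad\left(1-4(\tau+\tau^3)^2,\ (1+4\tau^2)^2\right).$$

*Then*

$$\gamma\,\Pi_c(I)-\beta\,\Pi_b(I)\le126\,\tau^2\,(5/6)^{|I|}\,\Pi_d(I).$$

*Proof.* We omit $I$ from the notation and set $M:=(5/6)^{|I|}\Pi_d=\prod_{k\in I}5z_k$.

Assume first that $\tau\ge1/4$. Then (4.4) gives $\Pi_c\le M$, and $\gamma\le40\tau^2$ for both pairs. This suffices if $\beta\ge0$. If $\beta<0$, then $\tau>2/5$, and (4.4) gives $\Pi_b\le M$. Since $-\beta\le16\tau^2$, the left hand side is at most $56\tau^2M$.

Now assume that $\tau<1/4$. Both pairs satisfy $\beta\ge7/10$ and $0\le\gamma-\beta\le14\tau^2$. We may suppose that the left hand side is positive, so that

$$\Pi_b/\Pi_c<\gamma/\beta\le1+20\tau^2.$$

Let $J:=\{k\in I\mid z_k<1/4\}$. By (4.4), we have $b(z_k)/c(z_k)\ge1$ for all $k\in I$, and $b(z_k)/c(z_k)\ge1+\frac9{10}\tau$ for $k\in J$. Hence $\frac9{10}\tau|J|<20\tau^2$, which implies $\tau>0$ and $|J|\le23\tau$.

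For $k\notin J$ we have $c(z_k)\le5z_k$, and for $k\in J$ we have $c(z_k)\le5/4\le5z_k/(4\tau)$. Since $y^{-y}\le e^{1/e}$ for $y>0$, it follows that

$$\Pi_c\le(4\tau)^{-23\tau}M\le e^{23/(4e)}M\le9M.$$

Finally, $\Pi_b\ge\Pi_c$ gives $\gamma\Pi_c-\beta\Pi_b\le(\gamma-\beta)\Pi_c\le126\tau^2M$. $\square$

**Theorem 4.7.** *For $n\ge3$,*

$$2^{n-1}\le\sigma(\mathcal P_n)\le2^{n-1}\left(1+7\,(5/6)^{n-3}\right).$$

*Proof.* The vectors of even weight in $\{0,1\}^n$ form an equilateral set for $\mathcal P_n$, so Example 2.2 gives the lower bound. For $n<8$, the claimed upper bound exceeds $2^n$ and follows from Proposition 3.3. Let $n\ge8$ and $\varepsilon:=7\,(5/6)^{n-3}$. Define

$$E_u(x):=\sum_{i=1}^n\prod_{k\ne i}u(z_k)\qquad\text{and}\qquad f:=E_a-E_b+E_c+\varepsilon E_d.$$

As functions of $x$, both $b(z_k)$ and $d(z_k)$ are positive definite. Moreover,

$$a(z_k)=b(z_k)+\cos(\pi x_k),\qquad c(z_k)=3+2\cos(\pi x_k).$$

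Expanding the products shows that $E_a-E_b$, $E_c-n3^{n-1}$ and $E_d$ are positive definite. We take $m:=n3^{n-1}$. From $a(1)=d(1)=6$ and $b(1)=c(1)=5$, we get $f(0)/m=2^{n-1}(1+\varepsilon)$.

It remains to show that $f\le0$ on $\partial\mathcal P_n$. By symmetry, we may assume (4.3). With $I_0:=\{3,\dots,n\}$ and $I_i:=I_0\setminus\{i\}$, we have

$$E_u=\big(u(\tau)+u(-\tau)\big)\,\Pi_u(I_0)+u(\tau)\,u(-\tau)\,\Sigma_u,\qquad\Sigma_u:=\sum_{i=3}^n\Pi_u(I_i). \tag{4.5}$$

For $u\in\{a,d\}$, we have $0\le u\le6$ on $[0,1]$, and hence $\Sigma_u\ge\frac{n-2}6\Pi_u(I_0)\ge\Pi_u(I_0)$. Therefore

$$E_a=4\tau^2\,\Pi_a(I_0)-4\tau^2(1+\tau^2+\tau^4)\,\Sigma_a\le0\qquad\text{and}\qquad E_d=-36\tau^2\,\Sigma_d.$$

For $u=b$ and $u=c$, the coefficients in (4.5) form the two pairs of Lemma 4.6. Applying the first pair to $I_0$ and the second to each $I_i$ yields

$$E_c-E_b\le126\tau^2(5/6)^{n-3}\big(\Pi_d(I_0)+\Sigma_d\big)\le252\tau^2(5/6)^{n-3}\,\Sigma_d=-\varepsilon E_d.$$

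Thus $f$ is a certificate, and Lemma 2.4 applies. $\square$

**Corollary 4.8.** *The following statements hold.*

1. *The largest equilateral set for the norm with unit ball $\operatorname{Vor}(D_n)$ has $2^{n-1}+O((5/3)^n)$ points.*
2. *For $n\ge18$, we have $\sigma(\mathcal P_n)<\frac34\,2^n<1/\bar\alpha(\mathbb R^n,\partial\mathcal P_n)$.*

*Proof.* 1. follows from Example 2.2, Theorem 4.7 and the equilateral set in its proof. For 2., use $7\,(5/6)^{15}<1/2$ and the bound $1/\bar\alpha(\mathbb R^n,\partial\mathcal P_n)\ge\frac342^n+n-1$ of [BBMP19, Theorem 5]. $\square$

## 5 Conclusion

The gaps to $2^n$ observed in [HMMR22] cannot be closed by enlarging the support of the measure. With positive measures, the spectral bound (2.1) proves the Bachoc–Robins conjecture for parallelepipeds and for no other parallelohedron. For products of regular hexagons it loses an exponential factor. For $D_n$ it is asymptotically no better than the largest clique.

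We have not determined $\sigma$ for the rhombic dodecahedron or the icositetrachoron, where we only obtain $\sigma<8$ and $\sigma<16$. Theorems 3.6 and 4.7 use the positivity of the measure, and we do not know whether they extend to signed measures.

For $A_n$, the middle layer of $\{0,1\}^{n+1}$ is an equilateral set up to scaling. Hence $\binom{n+1}{\lfloor(n+1)/2\rfloor}\le\sigma(\operatorname{Vor}(A_n))<2^n$ for $n\ge2$.

**Question.** Is $\sigma(\operatorname{Vor}(A_n))=(1+o(1))\binom{n+1}{\lfloor(n+1)/2\rfloor}$?

A positive answer would give an asymptotic form of a conjecture of Swanepoel on equilateral sets, see [Ros26, Conjecture 6.6].
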